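# A Converse to the Semantic Treewidth Bound for AND/OR Multi-Valued Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantic treewidth of a graphical model is the least treewidth of an equivalent model. It was introduced to explain why AND/OR Multi-Valued Decision Diagrams (AOMDDs) are often small. We ask when it is the *only* explanation, that is, when a narrow AOMDD forces an equivalent model of small treewidth on the same variables. We prove a dichotomy for all finite constraint languages. If every relation is *rectangular*, an AOMDD of width $W$ forces semantic treewidth $O(W)$, regardless of the number of variables and of their degrees. Otherwise, there are networks of constant width whose semantic treewidth is linear in the number of variables. For *Mal'tsev* languages, which include linear equations of bounded arity over finite fields, the bound improves to $O(\log W)$. For these languages, semantic treewidth determines the optimal AOMDD width of every network up to a polynomial, and hidden variables reduce treewidth by at most a constant factor. Boolean languages with constants exhibit exactly four growth rates. We also prove a tight linear bound for strictly positive weighted models.

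## 1. Introduction

This paper determines which kinds of constraints allow a small decision diagram to be turned back into a network of small treewidth. It draws on two lines of work: (1) the semantic treewidth of graphical models and (2) the algebraic study of constraint languages.

### 1.1 Semantic Treewidth

Mateescu, Dechter, and Marinescu (2008) introduced the AOMDD, a compiled form of a graphical model that is canonical once a pseudo tree is fixed. Canonicity means that the diagram benefits from the best equivalent model, even one that the user never wrote down. They obtained the size bound $O(n\,k^{sw})$, where $n$ is the number of variables, $k$ is the domain size and $sw$ is the semantic treewidth along the pseudo tree.

They also noted that the bound can be far from the truth. Parity has a diagram of width two, although every network for it has a complete graph. Hidden variables remove this gap, and the authors suggested studying their connection to compact diagrams.

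The parity example, however, is a single constraint on all the variables. Networks are usually built from many constraints of small arity. We will see that parity constraints of small arity are among those for which the bound is always tight up to a polynomial.

### 1.2 Constraint Languages

A constraint language specifies the relations that a network may use, and leaves its graph unrestricted. A relation is rectangular if, however its coordinates are split in two, it is a union of products that share no rows and no columns. Examples are linear equations, exactly-one constraints and constraints $Y=f(X)$. Closure under a Mal'tsev operation is a stronger property, which is central to solving and counting algorithms (Bulatov & Dalmau, 2006; Dyer & Richerby, 2013).

### 1.3 From Narrow Diagrams to Small Treewidth

A narrow diagram says that little information crosses each cut of a tree. Small treewidth requires more. The information must be readable from a few of the original variables, and the variables chosen for different cuts must fit into one tree decomposition. Our contributions are:

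1. We give a rule that selects such variables for all cuts at once, with no loss depending on $n$.
2. We prove that semantic treewidth is bounded in terms of AOMDD width exactly for rectangular languages. The bound is then linear.
3. We prove a logarithmic bound for all Mal'tsev languages.
4. We determine the growth rate for every Boolean language with constants, showing that both bounds are optimal.
5. We bound the benefit of hidden variables. We also show that for linear equations of bounded arity over a finite field, AOMDDs are as succinct as arbitrary DNNFs, up to a polynomial.
6. We prove a tight linear bound for strictly positive models, and show that no bound survives when positive weights are mixed with rectangular constraints.

Section 2 fixes the definitions. Section 3 presents the selection rule and Section 4 derives the dichotomy. Section 5 treats Boolean languages, Section 6 hidden variables and DNNFs, and Section 7 weighted models. Section 8 discusses related work and Section 9 concludes. Proofs are collected in the appendix.

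## 2. Preliminaries

**Notations** The variables form a set $\mathbf X$ of size $n$ and share a domain $D$ of size $k\ge2$. We write $s[\mathbf A]$ for the restriction of an assignment $s$ to $\mathbf A\subseteq\mathbf X$, and $\bar{\mathbf A}$ for $\mathbf X\setminus\mathbf A$. Logarithms are in base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 Graphical Models and AOMDDs

A *graphical model* $\mathcal M$ is a collection of nonnegative functions, each on a subset of $\mathbf X$ called its scope. It represents their product $F$. Its *solutions* are the assignments with $F>0$. They form a set $\mathcal S$, which we always assume nonempty. In a *constraint network* the functions take values in $\{0,1\}$ and are identified with relations. Throughout, $r\ge2$ bounds the scope sizes of the given model.

Two models on $\mathbf X$ are *equivalent* if they represent the same $F$. An equivalent model may have scopes of any size. The *primal graph* joins variables that share a scope.

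A *pseudo tree* of a model is a rooted tree on $\mathbf X$ in which every primal edge joins a variable to one of its ancestors. Let $desc(X)$ consist of $X$ and its descendants. The *context* of $X$ consists of the variables outside $desc(X)$ that have a neighbor in it. A rooted tree is *admissible* for $\mathcal M$ if it is a pseudo tree of some equivalent model.

DEFINITION **1 (semantic treewidth)** *For an admissible $\mathcal T$, $sw_{\mathcal T}(\mathcal M)$ is the minimum, over equivalent models having pseudo tree $\mathcal T$, of the largest context size. The semantic treewidth $sw(\mathcal M)=\min_{\mathcal T}sw_{\mathcal T}(\mathcal M)$ is the least treewidth of the primal graph of an equivalent model.*

DEFINITION **2 (subproblem, width)** *The subproblem that a solution $s$ induces on $\mathbf A$ is the function $y\mapsto F(y,s[\bar{\mathbf A}])$, taken up to a positive factor. The width $W_{\mathcal T}(\mathcal M)$ is the largest number of distinct subproblems on a set $desc(X)$. Its minimum over admissible $\mathcal T$ is $W(\mathcal M)$.*

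The subproblems on $desc(X)$ are the meta-nodes of the AOMDD labeled $X$, before the redundant ones are removed. That removal changes the size only polynomially.

**Proposition 1** *Let the completely reduced AOMDD along $\mathcal T$ have $N$ nonterminal meta-nodes. Then $N\le nW_{\mathcal T}$, $\;W_{\mathcal T}\le kN+1$, and $W_{\mathcal T}\le k^{sw_{\mathcal T}}$.*

### 2.2 Rectangular and Mal'tsev Languages

A *language* $\Gamma$ is a finite set of nonempty relations on $D$, of arity at most $r$. A $\Gamma$-*network* applies relations of $\Gamma$ to tuples of variables. Our question concerns the function
$$\sigma_\Gamma(W)=\sup\{\,sw(\mathcal M): \mathcal M\text{ is a }\Gamma\text{-network with }W(\mathcal M)\le W\,\}.$$

DEFINITION **3 (rectangular language)** *A relation $R$ is rectangular if, for every split of its coordinates into two parts, $(a,b),(a,b'),(a',b)\in R$ implies $(a',b')\in R$. A language is rectangular if all its relations are.*

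DEFINITION **4 (Mal'tsev and coset languages)** *A language is Mal'tsev if its relations are closed under the coordinatewise action of one operation $\varphi:D^3\to D$ satisfying $\varphi(x,y,y)=\varphi(y,y,x)=x$. It is a coset language if $D$ is a group and one can take $\varphi(x,y,z)=xy^{-1}z$.*

Mal'tsev languages are rectangular, since $\varphi((a',b),(a,b),(a,b'))=(a',b')$. All three properties persist when a constraint repeats a variable. We apply the same adjectives to networks.

**Example 1** *Linear equations over a finite field give coset languages. The Boolean relation "exactly one of $X,Y,Z$" is rectangular but not Mal'tsev. The clause $X\vee Y$ is not rectangular.*

### 2.3 Rectangle Covers Review

A *vtree* is a rooted full binary tree whose leaves are the variables. We write $\mathbf X_v$ for the leaves below a node $v$. A *rectangle for* $\mathbf A$ is a set of solutions that contains $(s[\mathbf A],t[\bar{\mathbf A}])$ whenever it contains $s$ and $t$.

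DEFINITION **5 (cover number)** *For a constraint network, $\rho(\mathbf A)$ is the least number of rectangles for $\mathbf A$ whose union is $\mathcal S$. The cover number $\rho(\mathcal M)$ is the minimum over vtrees of $\max_v\rho(\mathbf X_v)$.*

An *encoding* of $\mathcal M$ is an arbitrary constraint network on $\mathbf X$ and additional hidden variables, all with domain $D$, whose solutions project onto $\mathcal S$. The following is a standard kind of bound (Pipatsrisawat & Darwiche, 2010; Mengel & Wallon, 2020).

**Proposition 2** *Every constraint network satisfies $\rho(\mathcal M)\le kW(\mathcal M)$. If it has an encoding of treewidth $t$, then $\rho(\mathcal M)\le k^{t+1}$.*

## 3. Using a Vtree to Generate an Equivalent Network

In this section $\mathcal M$ is any constraint network. We measure a cut by what it leaves of each individual constraint.

DEFINITION **6 (fragment)** *A fragment of $\mathbf A$ is a pair $P=(C,\mathbf Y)$, where $C$ is a constraint and $\mathbf Y=scope(C)\cap\mathbf A$ is a nonempty proper subset of $scope(C)$. Its size is $|\mathbf Y|$. Its value on a solution $s$ is the residual relation*
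$$P(s)=\{z:(s[\mathbf Y],z)\in C\}.$$

A set of fragments or variables *determines* $P$ if any two solutions that agree on all its members also agree on $P$. In particular, the empty set determines exactly the fragments that are constant on $\mathcal S$.

DEFINITION **7 (height)** *The height $h(\mathbf A)$ is the greatest length of a sequence of fragments of $\mathbf A$ in which none is determined by those before it.*

**Example 2** *Take the constraints $X_i=Y_j$ for all $i,j\in[m]$, and let $\mathbf A=\{X_1,\dots,X_m\}$. There are $m^2$ fragments. Each determines all the others, so $h(\mathbf A)=1$.*

For a single cut, $(r-1)h(\mathbf A)$ variables determine all fragments, and hence separate the two sides. The difficulty is that different cuts may choose different variables. In a tree decomposition, a variable must be carried from its leaf to every node that uses it, and many such routes may pass through one node.

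We resolve this with three rules. Variables travel only toward the root, so all demands on a node come from one path. Fragments are treated from the largest to the smallest, and a fragment that is kept passes its demand to its two parts. Among fragments of equal size, priority goes to those needed farthest up.

THEOREM **1** *Given a constraint network of arity at most $r$ and any vtree,*
$$sw(\mathcal M)\le r(r-1)\max_v h(\mathbf X_v).$$

## 4. Rectangularity Characterizes the Converse

### 4.1 A Linear Bound

The *blocks* of $\mathbf A$ are the classes of solutions on which all fragments of $\mathbf A$ agree. Let $\beta(\mathbf A)$ be their number. In a general network, many blocks can give the same subproblem. Rectangularity prevents this.

**Proposition 3** *In a rectangular network, every rectangle for $\mathbf A$ lies within one block. Consequently $h(\mathbf A)<\beta(\mathbf A)\le\rho(\mathbf A)$.*

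### 4.2 A Logarithmic Bound

In a coset network, each new fragment in Definition 7 at least doubles the number of classes. In a general Mal'tsev network it may split just one class, so we count entropy instead. This requires a distribution on solutions under which no value of a fragment is rare.

A *congruence* is an equivalence relation on $\mathcal S$ preserved by $\varphi$. Congruences form a lattice under inclusion, with top $\mathbf 1$ and bottom $\mathbf 0$. Any two of them permute, so their join is their relational product, and the lattice is modular (Burris & Sankappanavar, 1981, Chapter II). We write $\alpha\prec\gamma$ if $\gamma$ covers $\alpha$. For $\alpha\le\gamma$, let $[\gamma:\alpha]_s$ be the number of $\alpha$-classes in the $\gamma$-class of $s$.

**Proposition 4** *In a Mal'tsev network, take a maximal chain of congruences $\mathbf 1=\theta_0\succ\dots\succ\theta_\ell=\mathbf 0$. Sample a solution by successively choosing a uniform $\theta_i$-class inside the current $\theta_{i-1}$-class. The resulting distribution $\mu$ does not depend on the chain.*

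Put $q=k^{\lfloor r/2\rfloor}$. Let $\lambda=1$ for coset networks and $\lambda=2^{q-2}$ for other Mal'tsev networks.

**Proposition 5** *In a Mal'tsev network, $h(\mathbf A)\le\lambda\log\beta(\mathbf A)$. In a coset network, moreover, all blocks of $\mathbf A$ have the same size.*

Theorem 1 and Propositions 3 and 5 immediately give:

THEOREM **2** *A rectangular network satisfies $sw(\mathcal M)\le r(r-1)\,\rho(\mathcal M)$. A Mal'tsev network satisfies $sw(\mathcal M)\le r(r-1)\,\lambda\log\rho(\mathcal M)$.*

### 4.3 The Dichotomy

Lower bounds on semantic treewidth must hold for all equivalent models. Ours rest on the following test.

**Proposition 6** *Let $a,a'$ assign $\mathbf A$, let $b,b'$ assign a disjoint set $\mathbf B$, and let $z$ assign the other variables. If*
$$F(a,b,z)\,F(a',b',z)\ne F(a,b',z)\,F(a',b,z),$$
*then the primal graph of every equivalent model has an edge between $\mathbf A$ and $\mathbf B$.*

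We can now state the main result.

THEOREM **3 (dichotomy)** *Let $\Gamma$ be a language.*

1. *If $\Gamma$ is rectangular, then $\sigma_\Gamma(W)\le r(r-1)\,kW$. If it is Mal'tsev, then $\sigma_\Gamma(W)\le r(r-1)\,\lambda\log(kW)$.*
2. *If $\Gamma$ is not rectangular, then there are arbitrarily large $\Gamma$-networks with width at most $k^r2^{k^r}$ along a chain and semantic treewidth at least $n/r^2$.*

Together with Proposition 1, this shows that for Mal'tsev languages semantic treewidth accounts for all small AOMDDs.

**Corollary 1** *For a Mal'tsev language there is an $\varepsilon>0$ such that every network satisfies*
$$2^{\varepsilon\,sw(\mathcal M)}/k\;\le\;W(\mathcal M)\;\le\;k^{sw(\mathcal M)}.$$
*A family of such networks has AOMDDs of polynomial size if and only if its semantic treewidth is $O(\log n)$.*

The equivalent network may require a different pseudo tree from the one that guides the diagram.

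**Example 3** *Take $P_1=X_1$ and $P_i=P_{i-1}\oplus X_i$ for $1<i\le m$. Let $\mathcal T$ be the chain $X_1,\dots,X_m$ with $P_i$ attached as a leaf under $X_i$. This tree is admissible, because $P_i=X_1\oplus\dots\oplus X_i$, and $W_{\mathcal T}=2$. The context of $P_m$ must determine its value, so $sw_{\mathcal T}\ge m$, whereas $sw\le2$.*

## 5. Boolean Languages Have Four Growth Rates

To show that the bounds of Theorem 3 are attained we use a bramble argument, in the manner of Seymour and Thomas (1993). Let $\Delta(s,t)$ be the set of variables on which two distinct solutions differ. It is a *minimal difference* if changing $s$ to $t$ on a nonempty proper subset of it never gives a solution.

**Proposition 7** *Assign to each vertex $v$ of a graph $H$ a minimal difference $\Delta_v$ of a constraint network. Suppose that the sets of adjacent vertices intersect, and that no variable lies in $\Delta_v$ for more than two vertices $v$. Then the treewidth of $H$ is at most $2\,sw(\mathcal M)+1$.*

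We consider languages containing the unary relations $\{0\}$ and $\{1\}$, which amounts to allowing evidence. A Boolean relation is *affine* if it is defined by linear equations modulo 2.

THEOREM **4** *Let $\Gamma$ be a Boolean language containing $\{0\}$ and $\{1\}$. The first applicable row gives its growth rate.*

| *Every relation of $\Gamma$ is* | $\sigma_\Gamma(W)$ |
|---|---|
| defined by equations modulo 2, each in at most two variables | at most 1 |
| affine | $\Theta(\log W)$ |
| rectangular | $\Theta(W)$ |
| (no condition) | infinite for all large $W$ |

## 6. Hidden Variables and Other Compiled Forms

Theorem 2 uses only the cover number, so it also applies to encodings. The saving from hidden variables is at most a constant factor for Mal'tsev languages, at most exponential for rectangular ones, and unbounded for all others.

**Corollary 2** *Suppose a $\Gamma$-network has an encoding of treewidth $t$. If $\Gamma$ is Mal'tsev, then $sw\le r(r-1)\lambda(t+1)\log k$. If $\Gamma$ is rectangular, then $sw\le r(r-1)k^{t+1}$, and $sw=\Omega(2^t)$ occurs for every language in the third row of Theorem 4. If $\Gamma$ is not rectangular, no function of $t$ bounds $sw$.*

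We next compare AOMDDs with circuits in decomposable negation normal form (DNNF). The inputs of such a circuit are tests $X=a$. Each AND gate has two inputs, which mention disjoint sets of variables. We assume that the inputs of each OR gate mention the same variables and that the output mentions all of $\mathbf X$. This normalization has polynomial cost.

A *proof tree* starts at the output and follows one input of each OR gate and both inputs of each AND gate. It spells out a solution and induces a vtree. The DNNF is *structured* if all proof trees induce the same vtree.

THEOREM **5** *Suppose that a coset network has a DNNF with $N$ gates, or that a Mal'tsev network has a structured DNNF with $N$ gates. Then $sw(\mathcal M)\le r(r-1)\lambda\log N$, and $\mathcal M$ has an AOMDD with at most $n\,N^{r(r-1)\lambda\log k}$ nonterminal meta-nodes.*

## 7. The Converse for Weighted Graphical Models

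A model is *strictly positive* if $F>0$ everywhere. For such models the converse holds for a different reason: $\log F$ has low degree. A real function on $D^m$ has *degree* at most $d$ if it is a sum of functions of at most $d$ variables each. The next statement adapts the influence argument of Nisan and Szegedy (1994) to functions with more than two values.

**Proposition 8** *A real function on $D^m$ of degree at most $d$ that takes at most $W$ values depends on at most $d\,k^d(W-1)$ variables.*

In contrast to Example 3, the pseudo tree can now be retained.

THEOREM **6** *For a strictly positive model of arity at most $r$ and any admissible $\mathcal T$,*
$$sw_{\mathcal T}(\mathcal M)\le(r-1)\,k^{r-1}\,(W_{\mathcal T}(\mathcal M)-1).$$

**Example 4** *Let $F=\prod_{i<j}2^{x_ix_j}$ on Boolean variables. Along a chain, a subproblem depends only on the number of ones already assigned, so $W\le n$. Proposition 6 forces every edge, so $sw=n-1$. The linear dependence in Theorem 6 is therefore optimal.*

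The hypotheses of Theorems 3 and 6 cannot be mixed.

**Proposition 9** *There are Boolean models, made of rectangular constraints of arity at most three and strictly positive binary functions, with $W\le8$ and $sw=\Omega(n)$.*

## 8. Related Work

Earlier work falls into two groups: (1) lower bounds on compiled forms in terms of graph width and (2) the expressiveness of networks with and without hidden variables.

In the first group, the closest results concern two families of formulas. Amarilli, Capelli, Monet, and Senellart (2020) proved that monotone CNFs of bounded arity and bounded degree require DNNFs of size exponential in their treewidth. De Colnet and Mengel (2021) proved such a bound for satisfiable Tseitin formulas of bounded degree, which are parity systems in which each variable occurs twice. Both results use the treewidth of the given formula. This is impossible for general parity systems, as Example 2 shows. Theorem 5 covers all linear systems of bounded arity over a finite field, with no restriction on occurrences. For Tseitin formulas, the bound of de Colnet and Mengel has a better dependence on the arity.

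Proposition 3 generalizes their observation that a rectangle fixes both halves of every parity constraint it splits. The counting step in Theorem 5 is their refinement of the method of Bova, Capelli, Mengel, and Slivovsky (2016). What we add is the construction of an equivalent network in Theorem 1.

Berkholz, Mengel, and Wilhelm (2024) characterized the languages for which *all* networks have small DNNFs, or small structured DNNFs. Corollary 1 instead identifies *which* networks of a Mal'tsev language have small AOMDDs.

In the second group, Dechter (1990) studied the expressive power of hidden variables, and Dechter and Pearl (1992) the identification of tractable networks for a given relation. Kashyap (2009) studied tree realizations of linear codes, which use hidden state variables. Mengel and Wallon (2020) related the treewidth of encodings to rectangle covers. They showed that the at-most-one function needs treewidth $n-1$ without hidden variables but only 2 with them. Part 2 of Theorem 3 extends this phenomenon to every non-rectangular language, and part 1 shows that it occurs for no other.

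Rectangularity is equivalent to closure under the partial Mal'tsev operation used by Lagerkvist and Wahlström (2017). A language is Mal'tsev exactly when all relations definable from it by conjunction, equality and projection are rectangular (Dyer & Richerby, 2013). Proposition 4 is a Jordan–Hölder argument, which we include for completeness.

## 9. Conclusion

We have determined when the semantic treewidth bound for AOMDDs has a converse. (1) For finite constraint languages, a converse exists exactly in the rectangular case, and it is then linear in the width. (2) For Mal'tsev languages it is logarithmic, so semantic treewidth determines the best width up to a polynomial. (3) Boolean languages with constants have four growth rates. (4) The same conditions govern the value of hidden variables. (5) Strictly positive models satisfy a linear converse along every admissible pseudo tree.

We have not determined the exact growth rate of rectangular languages that are not Mal'tsev on larger domains, nor the optimal dependence on the arity. The constraints in Proposition 9 are not Mal'tsev, so Mal'tsev constraints combined with positive weights also remain open.

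## Appendix

### Proof of Proposition 1

In any equivalent model with pseudo tree $\mathcal T$, the subproblem on $desc(X)$ depends only on the values of the context of $X$. This gives $W_{\mathcal T}\le k^{sw_{\mathcal T}}$. By canonicity, distinct meta-nodes labeled $X$ represent distinct subproblems, so $N\le nW_{\mathcal T}$.

Now follow a solution $s$ through the diagram. Let $u$ be the lowest visited meta-node whose variable is a proper ancestor of $X$. Consider the children of $u$ for the value chosen by $s$. The subproblem on $desc(X)$ is the product of the functions of those children whose variables lie in $desc(X)$. If there is no such $u$, use the list of roots instead. There are at most $kN+1$ possibilities. □

### Proof of Proposition 2

Let $\mathcal T$ be admissible. For $X$ with children $Y_1,\dots,Y_p$, build a vtree on $desc(X)$ by joining the vtrees on $desc(Y_1),\dots,desc(Y_p)$ one after another, and finally the leaf $X$. Every set $\mathbf X_v$ is then a singleton, a set $desc(X)$, or a union $\mathbf A=desc(Y_1)\cup\dots\cup desc(Y_j)$.

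A singleton needs at most $k$ rectangles. The solutions inducing a given subproblem on a set form a rectangle for it, so $\rho(desc(X))\le W_{\mathcal T}$. In a model with pseudo tree $\mathcal T$, no scope meets the subtrees of two different children of $X$. Hence the subproblem on $\mathbf A$ is determined by the subproblem on $desc(X)$ and the value of $X$, and $\rho(\mathbf A)\le kW_{\mathcal T}$.

For an encoding, take a rooted tree decomposition of width $t$, with at most two children per node, in which each $X\in\mathbf X$ has a designated leaf with bag $\{X\}$. Deleting subtrees without designated leaves and suppressing nodes with one child gives a vtree. Suppose two solutions of the encoding agree on the bag of a node $v$. Following the first on all bags below $v$ and the second on all other bags gives another solution. So the solutions with a fixed assignment to that bag project to a rectangle for $\mathbf X_v$. There are at most $k^{t+1}$ such assignments. □

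### Proof of Theorem 1

Let $h=\max_vh(\mathbf X_v)$. We consider only fragments of the sets $\mathbf X_v$. A fragment $P=(C,\mathbf Y)$ is *current* at $v$ if $\mathbf Y=scope(C)\cap\mathbf X_v$. The nodes where it is current form an upward path $Cur(P)$, which starts at the lowest common ancestor of $\mathbf Y$ and ends below the root.

At the next node above this path, the intersection with $scope(C)$ grows to a set $\mathbf Y^+$. If $\mathbf Y^+\neq scope(C)$, we call $P^+=(C,\mathbf Y^+)$ the *successor* of $P$. Its path starts at that next node.

A fragment $P$ of size at least two is the successor of two fragments $(C,\mathbf Y_1)$ and $(C,\mathbf Y_2)$, where $\mathbf Y_1,\mathbf Y_2$ partition $\mathbf Y$. These two *parts* determine $P$. Indeed, if $s$ and $t$ agree on both parts, then for all $z$,
$$(s[\mathbf Y_1],s[\mathbf Y_2],z)\in C\iff(t[\mathbf Y_1],s[\mathbf Y_2],z)\in C\iff(t[\mathbf Y_1],t[\mathbf Y_2],z)\in C.$$

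*The selection.* For $j=r-1,\dots,1$, process the fragments of size $j$ as follows.

1. Set $Need(P)=Cur(P)\cup Keep(P^+)$, omitting the second term if $P$ has no successor.
2. Order the fragments of size $j$ by increasing depth of the top node of $Need(P)$, breaking ties arbitrarily.
3. Let $Keep(P)$ consist of the nodes $v\in Need(P)$ such that $P$ is not determined by the earlier fragments of size $j$ that are needed at $v$.

We claim that $Need(P)$ is an upward path with the same start as $Cur(P)$, and that $Keep(P)$ is a possibly empty initial segment of it. The first assertion follows from the claim for $P^+$. For the second, let $v\in Need(P)\setminus Keep(P)$, and let $u\in Need(P)$ lie above $v$. Any earlier fragment needed at $v$ has a path that ends at an ancestor of $v$ at least as high as the top of $Need(P)$. It is therefore needed at $u$ too. So $P$ is still determined at $u$, and $u\notin Keep(P)$.

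Let $\mathbf Z_v$ be the set of variables of the fragments of size one kept at $v$. We establish four properties.

*(a) $\mathbf Z_v\subseteq\mathbf X_v$, and $\mathbf Z_v\subseteq\mathbf Z_{v_1}\cup\mathbf Z_{v_2}$ if $v$ has children $v_1,v_2$.* This holds because a fragment of size one is kept on an upward path starting at its leaf.

*(b) $|\mathbf Z_v|\le h\,r(r-1)/2$.* If a fragment is kept but not current at $v$, its successor is kept at $v$. By iterating, each variable of $\mathbf Z_v$ belongs to a fragment that is both kept and current at $v$. List the fragments of size $j$ with both properties in the order of step 2. They are fragments of $\mathbf X_v$, and none is determined by those before it, so there are at most $h$ of them. Thus $|\mathbf Z_v|\le\sum_{j=1}^{r-1}jh$.

*(c) $\mathbf Z_v$ determines every fragment needed at $v$.* Use induction on the size and, within one size, on the order. A needed fragment that is not kept is determined by earlier needed ones. A kept fragment of size one is determined by its variable. A larger kept fragment is determined by its two parts, which are needed at $v$ by step 1.

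*(d) If solutions $s,t$ agree on $\mathbf Z_v$, then $(s[\mathbf X_v],t[\bar{\mathbf X}_v])$ is a solution.* Constraints with scope on one side are satisfied because $s$ or $t$ satisfies them. Any other constraint has a fragment $P$ current at $v$. By (c), $P(s)=P(t)$, and $P(t)$ contains the values of $t$ on the rest of the scope.

*The network.* Give a leaf $X$ the bag $\{X\}$, and an internal node $v$ the bag $\mathbf Z_{v_1}\cup\mathbf Z_{v_2}$. By (a), the bags containing a variable form an upward path from its leaf. Let $\mathcal M'$ have one constraint for each bag, namely the projection of $\mathcal S$ onto it. By (b), its treewidth is at most $r(r-1)h$.

Every solution of $\mathcal M$ satisfies $\mathcal M'$. Conversely, let $x$ satisfy $\mathcal M'$. We show from the leaves up that $x[\mathbf X_v]$ extends to a solution of $\mathcal M$. This is clear at a leaf. At an internal node $v$, choose $t\in\mathcal S$ agreeing with $x$ on the bag of $v$, and $s_1,s_2\in\mathcal S$ agreeing with $x$ on $\mathbf X_{v_1}$ and $\mathbf X_{v_2}$, respectively. By (d), we may overwrite $t$ with $s_1$ on $\mathbf X_{v_1}$. This leaves $\mathbf Z_{v_2}$ unchanged, so we may then overwrite with $s_2$ on $\mathbf X_{v_2}$. The result is a solution agreeing with $x$ on $\mathbf X_v$. At the root we obtain $x\in\mathcal S$. □

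### Proof of Proposition 3

By Definition 3, two residuals of a rectangular constraint that intersect are equal. Let $s,t$ lie in one rectangle for $\mathbf A$, and let $P=(C,\mathbf Y)$ be a fragment of $\mathbf A$. Both $P(s)$ and $P(t)$ contain $t[scope(C)\setminus\mathbf Y]$, so they are equal. Hence each rectangle lies in a block, and $\beta(\mathbf A)\le\rho(\mathbf A)$.

Each fragment in a sequence as in Definition 7 strictly refines the partition of $\mathcal S$ given by its predecessors. The final partition has at most $\beta(\mathbf A)$ classes, so $h(\mathbf A)<\beta(\mathbf A)$. □

### Proof of Proposition 4

For congruences $\alpha,\delta$, permutability implies that every $\alpha$-class inside the $(\alpha\vee\delta)$-class of $s$ meets the $\delta$-class of $s$. Therefore
$$[\delta:\alpha\wedge\delta]_s=[\alpha\vee\delta:\alpha]_s.\tag{1}$$

Fix $s$. We show by downward induction in the lattice that the product $\pi(\theta)$ of the indices along a chain of covers from $\mathbf 1$ to $\theta$ does not depend on the chain. Suppose two chains reach $\theta$ from $\alpha$ and from $\delta$. If $\alpha=\delta$, the induction hypothesis applies directly.

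Otherwise $\alpha\wedge\delta=\theta$, and by modularity $\gamma=\alpha\vee\delta$ covers both. By induction, the two products are
$$\pi(\gamma)\,[\gamma:\alpha]_s\,[\alpha:\theta]_s\qquad\text{and}\qquad\pi(\gamma)\,[\gamma:\delta]_s\,[\delta:\theta]_s.$$
They are equal by Equation 1. For any maximal chain, the probability of sampling $s$ is $1/\pi(\mathbf 0)$. □

### Proof of Proposition 5

Let $P=(C,\mathbf Y)$ be a fragment. By rectangularity, $P(s)=P(t)$ holds exactly when some $z$ has $(s[\mathbf Y],z),(t[\mathbf Y],z)\in C$. This condition is preserved by $\varphi$, so agreement on $P$ is a congruence. Distinct residuals are nonempty and disjoint, so it has at most $\min(k^{|\mathbf Y|},k^{r-|\mathbf Y|})\le q$ classes.

Let $\alpha_1,\dots,\alpha_h$ be the congruences of a longest sequence in Definition 7. Put $\theta_0=\mathbf 1$ and $\theta_i=\theta_{i-1}\wedge\alpha_i$. This chain is strictly decreasing, and $\theta_h$ has at most $\beta(\mathbf A)$ classes.

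In a coset network, $u\mapsto us^{-1}t$ injects the class of $s$ into the class of $t$, for any congruence. So all classes of a congruence have the same size. This applies to the blocks. It also shows that each step of the chain at least doubles the number of classes, whence $h\le\log\beta(\mathbf A)$.

In general, let $\mathrm{Ent}(\theta)$ be the entropy of the $\theta$-class of a solution drawn from $\mu$. Since $\mathrm{Ent}(\theta_h)\le\log\beta(\mathbf A)$, it suffices to show that each step gains at least $2^{-(q-2)}$.

As $\theta_{i-1}\not\le\alpha_i$, there is a congruence $\gamma$ with $\alpha_i\prec\gamma\le\alpha_i\vee\theta_{i-1}$. Put $\delta=\theta_{i-1}\wedge\gamma$. Then $\alpha_i\wedge\delta=\theta_i$. Modularity gives $\alpha_i\vee\delta=\gamma$, and hence $\theta_i\prec\delta$. By Equation 1, $[\delta:\theta_i]_s=[\gamma:\alpha_i]_s$ for all $s$.

Choose a $\gamma$-class $K$ containing at least two $\alpha_i$-classes. It is a union of $\delta$-classes, each of which splits into at least two $\theta_i$-classes. Within each $\delta$-class these are equally likely, by Proposition 4 applied to a chain through $\delta\succ\theta_i$. Since $\delta\le\theta_{i-1}$,
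$$\mathrm{Ent}(\theta_i)-\mathrm{Ent}(\theta_{i-1})\ge\mathrm{Ent}(\theta_i)-\mathrm{Ent}(\delta)\ge\mu(K).$$

Now apply Proposition 4 to a chain through $\gamma$. It gives $\mu(K)=1/\prod_j\nu_j$, where the $\nu_j$ are the numbers of options in the choices leading to $K$. The rejected options are disjoint unions of $\gamma$-classes other than $K$, and $\gamma$ has at most $q-1$ classes. So $\sum_j(\nu_j-1)\le q-2$. Using $\nu\le2^{\nu-1}$, we get $\mu(K)\ge2^{-(q-2)}$. □

### Proof of Proposition 6

A function whose scope misses $\mathbf A$ or misses $\mathbf B$ contributes the same factor to both sides. So some scope must meet both sets. □

### Proof of Theorem 3

Part 1 follows from Theorem 2 and Proposition 2.

For part 2, take $R\in\Gamma$ and a split of its coordinates with $(a,b),(a,b'),(a',b)\in R$ and $(a',b')\notin R$. Take disjoint tuples of variables $\mathbf U_1,\dots,\mathbf U_m$ and $\mathbf V_1,\dots,\mathbf V_m$, of the lengths of $a$ and $b$, respectively. Impose $R(\mathbf U_i,\mathbf V_j)$ for all $i,j$. Then $n\le rm$.

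Use the chain that lists $\mathbf U_1,\dots,\mathbf U_m,\mathbf V_1,\dots,\mathbf V_m$. The subproblem induced by a solution is determined by the *set* of values taken by the completed tuples $\mathbf U_i$, together with the assigned part of the current tuple. The width is therefore at most $2^{k^r}k^r$.

Fix $i,j$, and set every other $\mathbf U$ tuple to $a$ and every other $\mathbf V$ tuple to $b$. Exactly three of the four choices in $\{a,a'\}\times\{b,b'\}$ for $(\mathbf U_i,\mathbf V_j)$ give solutions. By Proposition 6, every equivalent model has an edge between $\mathbf U_i$ and $\mathbf V_j$, so it has at least $m^2$ edges. A graph of treewidth $t$ has at most $tn$ edges. Hence $sw\ge m^2/n\ge n/r^2$. □

### Proof of Proposition 7

A minimal difference $\Delta(s,t)$ is connected in the primal graph of any equivalent model. To see this, split it into nonempty sets $\mathbf A,\mathbf B$. The two mixtures of $s$ and $t$ are not solutions, so Proposition 6 gives an edge between $\mathbf A$ and $\mathbf B$.

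Take a tree decomposition of width $sw(\mathcal M)$ of an equivalent model. Replace each bag by the set of vertices $v$ for which $\Delta_v$ meets it. Connectivity of $\Delta_v$ implies that $v$ occupies a subtree. Adjacent vertices share a bag because their sets intersect. This is a tree decomposition of $H$ with bags of size at most $2(sw(\mathcal M)+1)$. □

### Proof of Theorem 4

In the first row, a satisfiable system of equalities, disequalities and unary constraints is equivalent to its unary constraints together with a spanning forest of its binary ones. The last row and the other upper bounds follow from Theorem 3. Two lower bounds remain.

*Second row.* The equations valid on an affine relation are spanned by the nontrivial ones of minimal support. So some $R\in\Gamma$ has such an equation with a support $J$ of size at least three. By minimality, the projection of $R$ onto $J$ is defined by this one equation.

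Let $H$ be a connected expander of bounded degree on $m$ vertices. Its treewidth is $\Omega(m)$ (Grohe & Marx, 2009). Create a variable $U_v$ for each vertex and a copy of $R$ for each edge $uv$. In this copy, two coordinates of $J$ carry $U_u$ and $U_v$, and all other coordinates carry fresh variables. Call one fresh variable in $J$ by the name $Z_{uv}$, and fix the other fresh variables in $J$ to 0. Every assignment to the $U$ variables extends to a solution. There are $O(m)$ variables, so $W\le2^{O(m)}$.

Fix a solution $s$. For each $v$, some solution $t$ differs from $s$ at $U_v$ and otherwise only at fresh variables of edges incident to $v$. Choose such a $t$ with $\Delta_v=\Delta(s,t)$ smallest. This is a minimal difference. Indeed, if a solution $t'$ changed only a nonempty proper subset of it, then $t'$ or the solution $s\oplus t\oplus t'$ would be a smaller choice.

The equation on $J$ forces $Z_{uv}\in\Delta_u\cap\Delta_v$ for every edge $uv$. No variable lies in more than two of the sets. Proposition 7 gives $sw=\Omega(m)$, so $\sigma_\Gamma(W)=\Omega(\log W)$.

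*Third row.* A *polymorphism* is an operation preserving all relations of $\Gamma$. We first show that every polymorphism is a projection. By the classification of Post (1941), a Boolean language with both constants that has any other polymorphism is preserved by $\wedge$, $\vee$, majority, or $x\oplus y\oplus z$. The last would make $\Gamma$ affine.

Suppose $f_1,f_2,f_3$ are polymorphisms of the same arity, and at every point $f_2$ agrees with $f_1$ or with $f_3$. Then $f_1\oplus f_2\oplus f_3$ is a polymorphism. Indeed, applied to tuples of a relation, they give tuples of the form $(a',b),(a,b),(a,b')$ for a suitable split, and the sum $(a',b')$ lies in the relation by rectangularity.

Applied to $(x,x\wedge y,y)$ or to $(x,x\vee y,y)$, this rule shows that either of $\wedge,\vee$ yields the other, and together they yield majority. Applied to $(x,\mathrm{maj}(x,y,z),y)$, it yields $p=x\oplus y\oplus\mathrm{maj}$. Now $\mathrm{maj}=p$ when $x=y$, and $\mathrm{maj}=z$ when $x\ne y$. So the rule applies to $(p,\mathrm{maj},z)$ and yields $x\oplus y\oplus z$. All four cases are thus excluded.

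The ternary polymorphisms, viewed as tables with eight entries, are the solutions of a $\Gamma$-network on eight variables. This is the indicator problem of Jeavons, Cohen, and Gyssens (1997). It has exactly three solutions. Given a partition of $[m]$ into three nonempty parts, name its variables $X_I$, where $I$ ranges over the unions of parts. A solution then selects one part and sets $X_I=1$ exactly when $I$ contains it.

Let $m\ge4$ be even. Impose this gadget for the partitions $(\{i\},\{j\},\text{rest})$ with $i<j$, and $([i-1],\{i\},\text{rest})$ with $1<i<m$. Variables with the same name are shared. For each $\ell\in[m]$ there is a solution $s_\ell$ with $X_I=1$ exactly when $\ell\in I$.

There are no other solutions. The gadgets imply $X_{[i]}=X_{[i-1]}+X_{\{i\}}$ for $1<i<m$ and $X_{[m-1]}+X_{\{m\}}=1$, over the integers. So exactly one $X_{\{\ell\}}$ equals 1, and this determines the part selected in every gadget. Hence $W\le m$.

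Put $\Delta_i=\Delta(s_{2i-1},s_{2i})$ for $i\le m/2$. This is a minimal difference, because any other $s_\ell$ differs from both solutions at $X_{\{\ell\}}$. For $i\ne j$, the variable $X_{\{2i,2j\}}$ lies in $\Delta_i\cap\Delta_j$. For every variable $X_I$, either $I$ or its complement is a prefix of $[m]$ or has at most two elements. So $X_I$ lies in at most two of the sets. Proposition 7, with $H$ complete on $m/2$ vertices, gives $sw\ge m/4-1$. □

### Proof of Corollary 2

The upper bounds combine Theorem 2 with Proposition 2.

The networks constructed for the third row of Theorem 4 have $m$ solutions. Use $\lceil\log m\rceil$ hidden variables to name the solution, and constrain each original variable by them. This encoding has treewidth at most $\lceil\log m\rceil$, while $sw\ge m/4-1$.

For the networks in part 2 of Theorem 3, a constant number of hidden variables per level can name the current subproblem. Constraints between consecutive levels enforce the transitions of the diagram. This encoding has constant treewidth. □

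### Proof of Theorem 5

Let $\mathbf X_g$ be the variables mentioned below a gate $g$. Exchanging the portions below $g$ of two proof trees through $g$ gives proof trees. So the solutions that have a proof tree through $g$ form a rectangle $R_g$ for $\mathbf X_g$.

If the DNNF is structured, then for each node $v$ of its vtree, the rectangles $R_g$ with $\mathbf X_g=\mathbf X_v$ cover $\mathcal S$. Thus $\rho(\mathcal M)\le N$, and Theorem 2 applies.

For a coset network, put $B=2^{sw(\mathcal M)/(r(r-1))}$. Apply Theorem 1 and Proposition 5 to the vtree induced by any proof tree. That proof tree must contain a gate $g$ with $\beta(\mathbf X_g)\ge B$. So the rectangles of such gates cover $\mathcal S$. By Propositions 3 and 5, each of them contains at most $|\mathcal S|/B$ solutions. Hence $N\ge B$.

The bound on the AOMDD follows from Proposition 1. □

### Proof of Proposition 8

We first recall that a nonzero function of degree at most $d$ is nonzero on at least a fraction $k^{-d}$ of its domain (Amireddy, Srinivasan, & Sudan, 2023). This is clear for constants. Otherwise, the difference of two restrictions of some variable is nonzero and has degree at most $d-1$. Wherever that difference is nonzero, the function is nonzero for one of the $k$ values of the variable, and induction applies.

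Let $p$ be the given function. Choose $z$ uniformly, and obtain $z^j$ by resampling coordinate $j$. Put $I_j=\Pr[p(z)\ne p(z^j)]$. If $p$ depends on coordinate $j$, the fact above, applied to a difference of restrictions, shows that $p$ is nonconstant in that coordinate for at least a fraction $k^{-(d-1)}$ of the settings of the others. Hence $I_j\ge k^{-d}$.

For each value $a$ of $p$, the indicator of $p=a$ is
$$e_a=\prod_{a'\ne a}\frac{p-a'}{a-a'},$$
where $a'$ ranges over the other values. It has degree at most $d(W-1)$. The orthogonal decomposition on product spaces (O'Donnell, 2014, Chapter 8) gives, for any function $e$,
$$\sum_j\tfrac12\,\mathbb E\big[(e(z)-e(z^j))^2\big]\le\deg(e)\,\mathbb E[e^2].$$
Sum this over the $e_a$. The left sides add up to $\sum_jI_j$, and $\sum_a\mathbb E[e_a^2]=1$. Thus $\sum_jI_j\le d(W-1)$, and the claim follows. □

### Proof of Theorem 6

We use the canonical interaction expansion (Besag, 1974). Fix a reference value $0\in D$. By Möbius inversion, every real function on $D^{\mathbf X}$ is uniquely a sum $\sum_{\mathbf I\subseteq\mathbf X}g_{\mathbf I}$, where $g_{\mathbf I}$ depends only on $\mathbf I$ and vanishes when some variable of $\mathbf I$ equals 0. The expansion is linear, and its nonzero terms involve only variables on which the function depends.

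Expand $\log F$. All functions of an equivalent model are strictly positive, so every nonempty $\mathbf I$ with $g_{\mathbf I}\ne0$ lies in one of its scopes. The model $\mathcal M^*$ with functions $2^{g_{\mathbf I}}$, for $g_{\mathbf I}\ne0$, is therefore equivalent to $\mathcal M$, has arity at most $r$, and has $\mathcal T$ as a pseudo tree.

Let $\mathbf A=desc(X)$. For assignments $y$ to $\mathbf A$ and $z$ to $\bar{\mathbf A}$, put
$$G_y(z)=\log F(y,z)-\log F(0,z)=\sum_{\mathbf I\cap\mathbf A\ne\emptyset}g_{\mathbf I}(y,z).$$
The vector $G(z)=(G_y(z))_y$ is determined by the subproblem on $\mathbf A$, so it takes at most $W_{\mathcal T}$ values. Each coordinate has degree at most $r-1$ in $z$. By uniqueness of the expansion, $G$ depends on every variable in the context of $X$ in $\mathcal M^*$.

Choose a linear combination $p$ of the coordinates that distinguishes the finitely many values of $G$. It depends on the same variables as $G$. Proposition 8 bounds their number by $(r-1)k^{r-1}(W_{\mathcal T}-1)$. □

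### Proof of Proposition 9

Take Boolean variables $X_1,\dots,X_{2m}$ and $P_0,\dots,P_{2m}$. Impose $P_0=0$, $P_{2m}=1$, and $P_i=P_{i-1}+X_i$ over the integers. These constraints are rectangular, and they force exactly one $X_i$ to be 1. Take a second copy with variables $Y_j,Q_j$. For all odd $i,j$, add the function $2^{X_iY_j}$.

Use the chain $P_0,X_1,P_1,\dots,P_{2m},Q_0,Y_1,Q_1,\dots,Q_{2m}$. A subproblem is determined by the two preceding values and by whether an assigned $X_i$ with odd $i$ equals 1. So $W\le8$.

For odd $i$, moving the 1 from $X_i$ to $X_{i+1}$ changes only $\mathbf A_i=\{X_i,P_i,X_{i+1}\}$. Define $\mathbf B_j$ likewise for odd $j$. The four combinations of these moves have weights $2,1,1,1$. By Proposition 6, every equivalent model has an edge between $\mathbf A_i$ and $\mathbf B_j$. These sets are pairwise disjoint, so there are at least $m^2$ edges on $n=8m+2$ variables. Hence $sw\ge m^2/n=\Omega(n)$. □
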